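\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dvp}{\operatorname{div}_{\bar\pi}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\Gto}{\xrightarrow{G}}

\begin{document}
\title{Irreversible Langevin samplers: the optimal gain in the rate function and in the variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rey-Bellet and Spiliopoulos showed that adding a measure-preserving drift to a reversible Langevin diffusion raises its large deviation rate function and lowers its asymptotic variance. We determine how large the gain can be, for an arbitrary Gibbs measure on a compact manifold of dimension $d\ge2$. Among drifts generated by a field of skew-symmetric matrices of norm at most $\delta$, the optimal factor is exactly $1+\delta^2$, for every measure, every observable and every level of deviation. The optimal factor for all observables at once is exactly $\sqrt{1+\delta^2}$ if $d=2$ and $1+\lfloor d/2\rfloor\delta^2/d$ if $d\ge3$. We also characterize the reversible preconditioners that such drifts can match. Finally, for a smooth target and a generic smooth observable, we construct one smooth drift $C$ such that $\delta C$ gains the optimal order $\delta^2$ in the rate function at every level, and in the inverse variance.
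\end{abstract}

\maketitle

\textbf{AMS}: 60F10, 60J60, 65C05, 35B27

\section{Introduction}

A common way to compute an expectation $\bar f=\int_E f\,d\bar\pi$ under a Gibbs measure $\bar\pi\propto e^{-2U}dx$ is to average $f$ along a trajectory of
\begin{equation}\label{sde}
dX_t=[-\nabla U(X_t)+C(X_t)]\,dt+dW_t,\qquad \dv(Ce^{-2U})=0 .
\end{equation}
Every such drift $C$ leaves $\bar\pi$ invariant, and only $C=0$ gives a reversible process. Three quantities measure the quality of the sampler: the rate function $I_C$ of the empirical measure $\pi_t=t^{-1}\int_0^t\delta_{X_s}ds$, the rate function $\tilde I_{f,C}$ of the average $\int f\,d\pi_t$, and the asymptotic variance $\sigma^2_{f,C}$. The main results of Rey-Bellet and Spiliopoulos \cite{RS1} are the inequalities
\begin{equation}\label{RS}
I_C(\mu)\ge I_0(\mu),\qquad \tilde I_{f,C}(\ell)\ge\tilde I_{f,0}(\ell),\qquad \sigma^2_{f,C}\le\sigma^2_{f,0},
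\end{equation}
with conditions under which they are strict. They also show that $I_{\delta C}(\mu)-I_0(\mu)$ is quadratic in $\delta$ for a fixed smooth $\mu$, and they close by asking for the optimal perturbation.

The inequalities \eqref{RS} have since been extended to noncompact spaces and other dynamics \cite{HNW,RS3,FS}. The variance under a strong drift $\delta C$ is studied in \cite{HNW,RS2,DLP}. It can stay bounded away from zero when $C$ has first integrals, as the usual choice $C=J\nabla U$ does. Suitable mixing flows make relaxation arbitrarily fast \cite{CKRZ,CFIN,FLLX}, while \cite{DGS} bounds the gain in terms of entropy production. To our knowledge, optimal perturbations have been identified only for constant matrices $J$. See \cite{LNP} for the spectral gap of Gaussian targets, \cite{DLP} for their linear and quadratic observables, and \cite{ZMSZ} for a criterion that includes discretization error. The last paper leaves state-dependent matrices to future work.

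In this paper we treat general targets and state-dependent matrices $J(x)$, in the parametrization of \cite{MCF}, and we replace \eqref{RS} by sharp quantitative statements.

Our first result (Theorem \ref{T1}) solves the optimization problem for one observable under any constraint $\|J\|_{L^p}\le\delta$, $2\le p\le\infty$. For $p=\infty$, each inequality in \eqref{RS} can be improved by every factor below $1+\delta^2$, and by no factor above it. No non-degeneracy condition is needed.

Our second result (Theorems \ref{T2} and \ref{T3}) gives the exact gain when the drift may not depend on the observable. In even dimension $d\ge4$ the factor is $1+\delta^2/2$, so at large $\delta$ the price of serving all observables is only a factor $2$. In the plane the gain drops to order $\delta$.

Our third result (Theorem \ref{T4}) keeps the drift fixed and varies its strength. It carries the quadratic law of \cite{RS1} from measures to observables: a suitable smooth drift gives a gain of order $\delta^2$ at every level and in the variance.

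The first two results rest on ideas from homogenization. The effective diffusivity of shear layers, and upper bounds with flows that saturate them, appear in Avellaneda and Majda \cite{AM}. The laminates that average eigenvalues are modelled on those of Schulgasser \cite{Sch}. The planar square root goes back to Dykhne \cite{Dy}, and the use of the sign of a Jacobian in planar bounds to Nesi \cite{Ne} and Alessandrini and Nesi \cite{AN}. The third result combines integration along level sets (compare \cite{LT}) with a rearrangement by Moser's theorem \cite{Mo} (compare \cite{CDK}).

Section \ref{S2} contains the statements. In Section \ref{S3} we bound the Donsker--Varadhan functional, construct the nearly optimal drifts and prove Theorem \ref{T1}. Section \ref{S4} treats observables and completes the remaining proofs.

\section{Main results}\label{S2}

We work in the setting of \cite{RS1}.

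\medskip
\noindent\textbf{(H)} $E$ is a connected compact smooth Riemannian manifold without boundary, of dimension $d\ge2$, and $U\in\mathcal C^{2+\alpha}(E)$ for some $\alpha\in(0,1)$.
\medskip

An \emph{observable} is a nonconstant $f\in\mathcal C^\alpha(E)$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\bar\pi$, and $\|\cdot\|=\|\cdot\|_2$. For a matrix, $|\cdot|$ is the operator norm and $|\cdot|_F$ the Frobenius norm. Throughout, $k=\lfloor d/2\rfloor$.

Put $\dvp V=e^{2U}\dv(e^{-2U}V)$. To a smooth uniformly elliptic field $A$ of endomorphisms of $TE$ we associate
\[
\cL_Au=\tfrac12\dvp(A\nabla u),\qquad
I^A(\mu)=\sup_{u\in\mathcal C^2,\ u>0}\Big(-\int\frac{\cL_Au}{u}\,d\mu\Big).
\]
Smooth $u$ give the same supremum. By \cite{DV}, $I^A$ is the rate function of the empirical measure of the diffusion generated by $\cL_A$. In particular, if $F$ is closed in the compact space $\mathcal P(E)$ of probability measures, then
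\[
\limsup_{t\to\infty}t^{-1}\log\mathbb P(\pi_t\in F)\le-I^A(F),\qquad I^A(F):=\inf_F I^A .
\]
The rate function and the asymptotic variance of an observable are
\[
\tilde I^A_f(\ell)=I^A\big(\{\mu:\textstyle\int f\,d\mu=\ell\}\big),\qquad
\sigma_f^2(A)=2\langle f-\bar f,(-\cL_A)^{-1}(f-\bar f)\rangle .
\]

A symmetric field $B$ gives a reversible, preconditioned sampler. In that case \cite{DV}
\begin{equation}\label{rev}
I^B(\mu)=\frac12\int\nabla w\cdot B\nabla w\,d\bar\pi\quad\text{if }\mu=w^2\bar\pi,\ 0\le w\in H^1,
\end{equation}
and $I^B(\mu)=\infty$ otherwise.

A \emph{skew field} is a smooth field $J$ with $J^T=-J$. The operator $\cL_{\Id+J}$ generates \eqref{sde} with the drift
\[
C_J=J\nabla U+\tfrac12\dv J,\qquad(\dv J)^j=\nabla_iJ^{ij},\qquad\text{that is,}\quad C_J\cdot\nabla u=\tfrac12\dvp(J\nabla u).
\]
Constant $J$ gives the drifts $J\nabla U$ used in \cite{RS1}. We write $I_J$, $\tilde I_{f,J}$ and $\sigma^2_{f,J}$ for the quantities associated with $A=\Id+J$.

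\begin{theorem}\label{T1}
Assume \textbf{(H)}. Let $\delta>0$, $2\le p\le\infty$ and $\frac1p+\frac1q=\frac12$. Set
\[
I^*(\mu)=\tfrac12\|\nabla w\|^2+\tfrac{\delta^2}{2}\|\nabla w\|_q^2\quad\text{if }\mu=w^2\bar\pi,\ 0\le w\in H^1,
\]
and $I^*(\mu)=\infty$ otherwise. For every closed convex $F\subset\mathcal P(E)$ and every observable $f$,
\begin{align}
\sup_{\|J\|_p\le\delta}I_J(F)&=\inf_FI^*,\label{T1a}\\
\inf_{\|J\|_p\le\delta}\sigma^2_{f,J}&=\sup_{g\in H^1}\big\{4\langle f-\bar f,g\rangle-\|\nabla g\|^2-\delta^2\|\nabla g\|_q^2\big\}.\label{T1b}
\end{align}
In particular, for all $\mu$, $f$ and $\ell$, with $J$ ranging over the skew fields with $\|J\|_\infty\le\delta$,
\[
\sup_JI_J(\mu)=(1+\delta^2)I_0(\mu),\qquad
\sup_J\tilde I_{f,J}(\ell)=(1+\delta^2)\tilde I_{f,0}(\ell),\qquad
\inf_J\sigma^2_{f,J}=\frac{\sigma^2_{f,0}}{1+\delta^2}.
\]
\end{theorem}

\begin{remark}
Let $p=2$, and let $\mathcal W=\sup\{\langle f-\bar f,g\rangle:\|\nabla g\|_\infty\le1\}$. This is the Kantorovich distance between the positive and negative parts of $(f-\bar f)\bar\pi$. Since $0\le\|\nabla g\|\le\|\nabla g\|_\infty$, formula \eqref{T1b} gives
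\[
\frac{4\mathcal W^2}{1+\delta^2}\le\inf_{\|J\|_2\le\delta}\sigma^2_{f,J}\le\frac{4\mathcal W^2}{\delta^2}\le\frac{\operatorname{diam}(E)^2\|f-\bar f\|_1^2}{\delta^2}.
\]
The last bound does not depend on the energy barriers of $U$. The same link with optimal transport occurs in the design of conductors \cite{BB}.
\end{remark}

The drifts in Theorem \ref{T1} are adapted to $F$ or $f$. We next ask the same drifts to serve every observable.

\begin{theorem}\label{T2}
Assume \textbf{(H)}, let $\delta>0$, and put
\[
\kappa=\sqrt{1+\delta^2}\quad\text{if }d=2,\qquad\kappa=1+\frac kd\,\delta^2\quad\text{if }d\ge3 .
\]
All sequences below consist of skew fields with $\|J_n\|_\infty\le\delta$.
\begin{enumerate}
\item[(i)] There is a sequence such that, for every closed $F$ and every observable $f$,
\[
\liminf_nI_{J_n}(F)\ge\kappa I_0(F),\qquad\lim_n\sigma^2_{f,J_n}=\sigma^2_{f,0}/\kappa .
\]
Moreover, if $\kappa'<\kappa$ and $K\subset(\min f,\max f)$ is compact, then $\tilde I_{f,J_n}\ge\kappa'\tilde I_{f,0}$ on $K$ for all large $n$.
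\item[(ii)] If $\kappa'>\kappa$, then for every sequence there are $f$ and $\ell$ with $\liminf_n\tilde I_{f,J_n}(\ell)<\kappa'\tilde I_{f,0}(\ell)$, and there is $f$ with $\limsup_n\sigma^2_{f,J_n}>\sigma^2_{f,0}/\kappa'$.
\item[(iii)] For any $k$ closed convex sets $F_i$, there is one sequence with $I_{J_n}(F_i)\to(1+\delta^2)I_0(F_i)$ for all $i$. For any $k$ observables $f_i$, there is one sequence with $\sigma^2_{f_i,J_n}\to\sigma^2_{f_i,0}/(1+\delta^2)$ for all $i$. The last statement is false for $k+1$ observables.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) come from an exact comparison between irreversible and reversible perturbations. Call a symmetric matrix $B\ge\Id$ \emph{$\delta$-admissible} if
\[
\det B\le1+\delta^2\quad(d=2),\qquad\qquad B\le(1+\delta^2)\Id\ \text{ and }\ \tr(B-\Id)\le k\delta^2\quad(d\ge3).
\]

\begin{theorem}\label{T3}
Assume \textbf{(H)}, and let $B\ge\Id$ be a smooth symmetric field. The following are equivalent, with sequences as in Theorem \ref{T2}.
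\begin{enumerate}
\item[(a)] $B(x)$ is $\delta$-admissible for every $x$.
\item[(b)] Some sequence satisfies $\liminf_nI_{J_n}(F)\ge I^B(F)$ for all closed $F$, and $\sigma^2_{f,J_n}\to\sigma^2_f(B)$ for all $f$.
\item[(c)] Some sequence satisfies $\liminf_n\tilde I_{f,J_n}(\ell)\ge\tilde I^B_f(\ell)$ for all $f$ and $\ell$.
\item[(d)] Some sequence satisfies $\limsup_n\sigma^2_{f,J_n}\le\sigma^2_f(B)$ for all $f$.
\end{enumerate}
\end{theorem}

The constraints so far bound $J$ but not its derivatives. The nearly optimal fields oscillate rapidly, and their drifts are large. The last theorem shows that the order $\delta^2$ is also reached by a drift whose size is $O(\delta)$ in every norm.

\begin{theorem}\label{T4}
Assume \textbf{(H)}, with $U$ smooth. Let $f$ be smooth, and suppose that $\nabla f\ne0$ at some point where $f=\bar f$. Then there are a skew field $J$ and a smooth function $h$ with $C_J\cdot\nabla h=f-\bar f$. For all $\delta\in\mathbb R$ and $\ell\in(\min f,\max f)$,
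\begin{equation}\label{T4e}
\tilde I_{f,\delta J}(\ell)\ge\tilde I_{f,0}(\ell)+\frac{\delta^2(\ell-\bar f)^2}{2\|\nabla h\|_\infty^2},\qquad
\frac1{\sigma^2_{f,\delta J}}\ge\frac1{\sigma^2_{f,0}}+\frac{\delta^2}{\|\nabla h\|^2}.
\end{equation}
\end{theorem}

The hypothesis on $f$ holds on an open dense subset of $\mathcal C^\infty(E)$. By Theorem \ref{T1}, the order $\delta^2$ in \eqref{T4e} cannot be improved. We do not claim that the coefficients of $\delta^2$ are optimal.

\begin{example}
Take $\delta=10$. A drift $J\nabla U$ with constant $J$ gives no gain at any measure whose density is a smooth positive function of $U$ \cite[Theorem 2.2]{RS1}. With $J$ depending on $x$, the optimal factor at each such measure is $101$. The optimal factor for all observables at once is $\sqrt{101}$ for $d=2$, $103/3$ for $d=3$, and $51$ for every even $d\ge4$.
\end{example}

\section{The Donsker--Varadhan functional}\label{S3}

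\subsection{Preliminaries and upper bounds}

Let $\mathbf L$ be the Hilbert space of square integrable vector fields, and let $P$ be the orthogonal projection onto gradients of $H^1$ functions. Note that $PV_n\to0$ if and only if $\dvp V_n\to0$ in $H^{-1}$. Let $\cM_\Lambda$ be the set of measurable fields $A$ such that, almost everywhere and for all $\xi$,
\[
|\xi|^2\le\xi\cdot A\xi,\qquad|A\xi|^2\le\Lambda\,\xi\cdot A\xi .
\]
Such fields satisfy $|A|\le\Lambda$. We have $\Id+J\in\cM_\Lambda$ when $1+\|J\|_\infty^2\le\Lambda$.

For $V\in\mathbf L$, let $T_AV$ be the unique gradient with $P(AT_AV)=PV$, given by the Lax--Milgram lemma. If $f-\bar f=-\frac12\dvp V$, then $T_AV$ is the gradient of the solution of $-\cL_Au=f-\bar f$. Hence
\begin{equation}\label{varT}
\sigma^2_f(A)=\langle V,T_AV\rangle=\langle AT_AV,T_AV\rangle\in[\sigma^2_{f,0}/\Lambda,\ \sigma^2_{f,0}],
\end{equation}
where $\sigma^2_{f,0}=\|PV\|^2$. We use \eqref{varT} as the definition of $\sigma_f^2(A)$ for measurable $A$. For any $W\in\mathbf L$, the gradient $Z=T_AV-PW$ satisfies $\|Z\|^2\le\langle AZ,Z\rangle=\langle V-APW,Z\rangle$. Therefore
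\begin{equation}\label{stab}
\|T_AV-W\|\le(1+\Lambda)\|W-PW\|+\|P(AW-V)\| .
\end{equation}

Within a class $\cM_\Lambda$, write $A_n\Gto A$ if $T_{A_n}V\wto T_AV$ for all $V$. The weak operator topology is metrizable on bounded sets, so diagonal sequences may be extracted. By \eqref{stab} with $W=T_AV$, convergence in measure implies $G$-convergence. By \eqref{varT}, $G$-convergence implies convergence of all variances.

We use two standard results. The first is the De Giorgi--Nash estimate \cite[Theorem 8.24]{GT}: there are $c,\gamma>0$, depending only on $E,U,\Lambda$, such that
\begin{equation}\label{DG}
\|u\|_{\mathcal C^\gamma}\le c\|\cL_Au\|_\infty\qquad\text{for }A\in\cM_\Lambda,\ u\in H^1,\ \textstyle\int u\,d\bar\pi=0 .
\end{equation}
The second is the minimax theorem \cite{Fan}. If $X$ is compact and convex, $Y$ is convex, and $\Phi:X\times Y\to\mathbb R$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_y\Phi=\sup_y\min_x\Phi$.

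Let $A=\Id+J$ and $\mu=\rho\bar\pi$, with $\rho=w^2$ and $0\le w\in H^1$. Setting $u=e^\phi$ and integrating by parts gives
\[
I_J(\mu)=\sup_\phi\frac12\int\big(A^T\nabla\rho\cdot\nabla\phi-\rho|\nabla\phi|^2\big)d\bar\pi .
\]
Maximizing pointwise in $\nabla\phi$ gives the first of the bounds
\begin{equation}\label{up}
I_J(\mu)\le\tfrac12\|\nabla w\|^2+\tfrac12\|J\nabla w\|^2,\qquad
I_J(\mu)\le\frac{\|\nabla\rho\|^2+\|PJ\nabla\rho\|^2}{8\min\rho}.
\end{equation}
The second holds for positive $\rho\in\mathcal C^1$, by the Cauchy--Schwarz inequality.

We also recall the variational formula for the variance (see for instance \cite{DLP,DGS}). The operator $\mathcal J=PJP$ is skew-adjoint on gradients. The solutions of $-\cL_{\Id\pm J}\,g_\pm=f-\bar f$ satisfy $\nabla g_\pm=(1\pm\mathcal J)^{-1}PV$. Thus $\sigma^2_{f,J}=\|\nabla g_+\|^2$ and $2\langle f-\bar f,g\rangle=\langle\nabla g_+,(1-\mathcal J)\nabla g\rangle$. Completing the square, we obtain
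\begin{equation}\label{varsup}
\sigma^2_{f,J}=\max_{g\in H^1}\big\{4\langle f-\bar f,g\rangle-\|\nabla g\|^2-\|PJ\nabla g\|^2\big\}.
\end{equation}
The maximum is attained at $g=(g_++g_-)/2$, which solves $(1-\mathcal J)\nabla g=\nabla g_+$. For this $g$,
\begin{equation}\label{opt}
\sigma^2_{f,J}=2\langle f-\bar f,g\rangle=\|\nabla g\|^2+\|PJ\nabla g\|^2 .
\end{equation}

\subsection{Construction of the drifts}

The drifts are built from thin layers, whose normal may vary measurably from point to point.

\begin{lemma}\label{Lsign}
For every measurable unit vector field $\nu$ there are measurable $s_n:E\to\{\pm1\}$ such that, for all $V\in\mathbf L$,
\[
s_nV\wto0,\qquad\|P(s_nV)-s_n(V\cdot\nu)\nu\|\to0 .
\]
\end{lemma}

\begin{proof}
Suppose first that finitely many disjoint coordinate patches cover almost all of $E$, and that on each of them $\nu=\nabla\vartheta/|\nabla\vartheta|$ with $\vartheta$ linear in the coordinates. Put $s_n=\operatorname{sgn}\sin(n\vartheta)$. Weak convergence is clear.

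By density and linearity we may take $V$ smooth and compactly supported in one patch. Write $V=\varphi\nabla\vartheta+V'$ with $V'\cdot\nabla\vartheta=0$. If $S$ is a periodic primitive of $\operatorname{sgn}\sin$, then $s_n\varphi\nabla\vartheta=\nabla(\varphi S(n\vartheta)/n)+O(1/n)$. Also $\dvp(s_nV')=s_n\dvp V'$ tends to zero weakly in $L^2$, hence strongly in $H^{-1}$. This proves the claim for such $\nu$.

A general $\nu$ is a limit in measure of fields $\nu_j$ of this type, and then $(V\cdot\nu_j)\nu_j\to(V\cdot\nu)\nu$ in $\mathbf L$. A diagonal argument over a countable dense set of $V$ finishes the proof.
\end{proof}

\emph{Patching} two fields means taking the first on a measurable set and the second on its complement. We write $(a\otimes b)\xi=(b\cdot\xi)a$. The next lemma is the classical lamination formula in our setting.

\begin{lemma}\label{Llam}
Let $A_\pm=\bar A\pm\hat A\in\cM_\Lambda$, and let $\nu$ be a measurable unit vector field. The \emph{laminate}
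\begin{equation}\label{lam}
A=\bar A-\frac{\hat A\nu\otimes\hat A^T\nu}{\nu\cdot\bar A\nu}
\end{equation}
belongs to $\cM_\Lambda$ and is a $G$-limit of fields obtained by patching $A_+$ and $A_-$.
\end{lemma}

\begin{proof}
Given $\xi$, put $t=-(\nu\cdot\hat A\xi)/(\nu\cdot\bar A\nu)$, $\xi_\pm=\xi\pm t\nu$ and $\eta=\hat A\xi+t\bar A\nu$. Then
\[
A_\pm\xi_\pm=A\xi\pm\eta,\qquad\eta\cdot\nu=0 .
\]
So $\xi$, $A\xi$ and $\xi\cdot A\xi$ are the averages over the two signs of $\xi_\pm$, $A_\pm\xi_\pm$ and $\xi_\pm\cdot A_\pm\xi_\pm$. Convexity of $|\cdot|^2$ gives $A\in\cM_\Lambda$.

Take $s_n$ from Lemma \ref{Lsign} and let $A_n=\bar A+s_n\hat A$. For $V\in\mathbf L$, apply the above to $\xi=T_AV$ and set $W_n=\xi+s_nt\nu$. Then $W_n-PW_n\to0$ and $P(A_nW_n-V)=P(s_n\eta)\to0$. By \eqref{stab}, $T_{A_n}V-W_n\to0$. Since $W_n\wto T_AV$, we have $A_n\Gto A$.
\end{proof}

\begin{proposition}\label{Patt}
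Let $b>0$ be a smooth function, and let $A\ge\Id$ be a measurable symmetric field. In each of the following cases there are skew fields with $|J_n|\le b$ and $\Id+J_n\Gto A$.
\begin{enumerate}
\item $A-\Id\le b^2\,\Id$, and $A-\Id$ has rank at most $k$, almost everywhere.
\item $b\equiv\delta$, and $A$ is $\delta$-admissible almost everywhere.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal F_0$ be the set of fields $\Id+J$ with $J$ measurable, skew and $|J|\le b$. Each of them is a limit in measure of smooth members of $\mathcal F_0$: mollify $J/b$ in local orthonormal frames and glue with a partition of unity. Let $\mathcal F_{j+1}\supset\mathcal F_j$ be the set of laminates of pairs from $\mathcal F_j$. Let $\cG$ be the closure in measure of $\bigcup_j\mathcal F_j$.

Each $\mathcal F_j$ is stable under patching. By Lemma \ref{Llam} and induction, every member of $\cG$ is a $G$-limit of smooth members of $\mathcal F_0$. The set $\cG$ is closed in measure, and it is stable under patching and lamination. It remains to show that $A\in\cG$. We write all matrices in a measurable orthonormal eigenframe $e_1,\dots,e_d$ of $A$.

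\emph{Case (1).} Order the frame so that $A$ has diagonal blocks $\operatorname{diag}(1+t_j^2,1)$, $1\le j\le k$, with $0\le t_j\le b$, and a last entry $1$ if $d$ is odd. Start from the fields with blocks
$\left(\begin{smallmatrix}1&\pm t_j\\\mp t_j&1\end{smallmatrix}\right)$,
which lie in $\mathcal F_0$. Laminate, with normal $\nu=e_{2j}$, two fields that differ only in the sign of the $j$th block. Then $\hat A\nu=-\hat A^T\nu=t_je_{2j-1}$ and $\nu\cdot\bar A\nu=1$. By \eqref{lam}, the $j$th block becomes $\operatorname{diag}(1+t_j^2,1)$ and the others are unchanged. Doing this for $j=1,\dots,k$ produces $A$.

\emph{Case (2).} Let $\Sigma$ be the closed set of $r\in\mathbb R^d$ such that $\Id+\operatorname{diag}(r)\in\cG$. We show that $\Sigma$ contains every $r$ for which this matrix is $\delta$-admissible. This suffices, by patching and by approximating the eigenvalues of $A$ with simple functions.

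Let $d\ge3$. The admissible $r$ form the polytope $\Pi=\{r\in[0,\delta^2]^d:\sum r_i\le k\delta^2\}$. Its vertices have entries in $\{0,\delta^2\}$, at most $k$ of them nonzero, so they lie in $\Sigma$ by case (1). If $r,r'\in\Sigma$ and $r_l=r'_l$, laminate with normal $e_l$. Then $\hat A\nu=0$, so $(r+r')/2\in\Sigma$. Thus every slice $\Sigma\cap\{r_l=c\}$ is convex. In particular $\Sigma$ contains the faces $\Pi\cap\{r_l=0\}$ and $\Pi\cap\{r_l=\delta^2\}$.

Given $r\in\Pi$, move from $r$ in the directions $\pm(1,-1,0,\dots,0)$ until one of the first two entries reaches $0$ or $\delta^2$. The two endpoints lie in those faces and have the same third entry. Hence $r\in\Sigma$.

Let $d=2$ and $1\le c\le1+\delta^2$. By case (1), $\operatorname{diag}(1,c)$ and $\operatorname{diag}(c,1)$ lie in $\cG$. Laminating two diagonal matrices with normal $e_2$ takes the arithmetic mean of their first entries and the harmonic mean of their second entries. So $\operatorname{diag}(a,c/a)$ and $\operatorname{diag}(a',c/a')$ produce $\operatorname{diag}(a'',c/a'')$ with $a''=(a+a')/2$. By closedness, $\operatorname{diag}(a,c/a)\in\cG$ for all $a\in[1,c]$. These are all the admissible diagonal matrices.
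\end{proof}

The next lemma turns $G$-convergence into a lower bound for the rate function that is uniform in $\mu$.

\begin{lemma}\label{Ltr}
Let $J_n$ be skew fields with $A_n=\Id+J_n\Gto A$ in $\cM_\Lambda$. Let $B\ge\Id$ be a smooth symmetric field, and let $u>0$ be smooth with $A\nabla u=B\nabla u$ almost everywhere. Then there are $\varepsilon_n\to0$ such that, for large $n$,
\[
I_{J_n}(\mu)\ge-\int\frac{\cL_Bu}{u}\,d\mu-\varepsilon_n\qquad\text{for all }\mu\in\mathcal P(E).
\]
\end{lemma}

\begin{proof}
Let $u_n$ solve $\cL_{A_n}u_n=\cL_Bu$ and have the same mean as $u$. By Schauder theory, $u_n\in\mathcal C^2$. We have $\nabla u_n=T_{A_n}(A\nabla u)\wto\nabla u$, and \eqref{DG} then gives $u_n\to u$ uniformly. Hence $u_n>0$ for large $n$, and $\cL_{A_n}u_n/u_n\to\cL_Bu/u$ uniformly. Use $u_n$ in the definition of $I_{J_n}$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{SS1}

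By H\"older's inequality, $\|J\nabla w\|\le\delta\|\nabla w\|_q$. So \eqref{up} gives ``$\le$'' in \eqref{T1a}, and \eqref{varsup} gives ``$\ge$'' in \eqref{T1b}.

For the reverse inequalities, let $\Theta$ be the convex set of smooth $\theta>0$ with $\|\theta\|_{p/2}\le\delta^2$, and put $B_\theta=(1+\theta)\Id$. By duality,
\begin{equation}\label{dual}
\sup_{\theta\in\Theta}\int\theta|\nabla w|^2d\bar\pi=\delta^2\|\nabla w\|_q^2 .
\end{equation}

Let $r<\inf_FI^*$. On the compact convex set $F\cap\{I_0\le r\}$, the function $I^{B_\theta}(\mu)$ is finite, convex and lower semicontinuous in $\mu$, and affine in $\theta$. Its supremum over $\theta$ is $I^*$, by \eqref{rev} and \eqref{dual}. By the minimax theorem, some $B=B_\theta$ satisfies $I^B>r$ on this set. On the rest of $F$ we have $I^B\ge I_0>r$.

Now apply the minimax theorem on $F\times\mathcal C^\infty(E)$ to
\[
(\mu,\phi)\mapsto-\int\frac{\cL_Be^\phi}{e^\phi}\,d\mu=-\int\Big(\cL_B\phi+\tfrac12\nabla\phi\cdot B\nabla\phi\Big)d\mu .
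\]
It gives a single smooth $u>0$ with $\min_{\mu\in F}\big(-\int\cL_Bu/u\,d\mu\big)>r$.

Let $Q(x)$ be the orthogonal projection onto the span of $\nabla u(x)$, and put $A=\Id+\theta Q$. Then $A\nabla u=B\nabla u$. Proposition \ref{Patt}(1), with $b=\sqrt\theta$, gives skew fields with $\|J_n\|_p\le\delta$ and $\Id+J_n\Gto A$. By Lemma \ref{Ltr}, $I_{J_n}(F)>r$ for large $n$. This proves \eqref{T1a}.

For the variance we have
\[
\sigma^2_f(B_\theta)=\max_g\Big\{4\langle f-\bar f,g\rangle-\int(1+\theta)|\nabla g|^2d\bar\pi\Big\}.
\]
The expression in braces is negative when $\|\nabla g\|>2\sigma_{f,0}$. We may therefore restrict $g$ to a weakly compact ball of mean-zero functions in $H^1$. By the minimax theorem and \eqref{dual}, $\inf_\theta\sigma^2_f(B_\theta)$ equals the right side of \eqref{T1b}.

Fix $\theta$, let $-\cL_{B_\theta}g=f-\bar f$, and define $A$ as before with $\nabla g$ in place of $\nabla u$. Then $g$ also solves the Poisson equation for $A$. Hence $\sigma^2_{f,J_n}\to\sigma^2_f(A)=\sigma^2_f(B_\theta)$, which proves \eqref{T1b}.

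If $p=\infty$, then $q=2$ and $I^*=(1+\delta^2)I_0$. The sets $\{\mu\}$ and $\{\mu:\int f\,d\mu=\ell\}$ are closed and convex, so the last assertions follow. \qed

\section{Large deviations for observables and the asymptotic variance}\label{S4}

\subsection{The rate function near the mean}

We need the relation between the rate function and the variance with an error that is uniform in the drift.

\begin{lemma}\label{Lmean}
Given $f$ and $\Lambda$, there are $c,s_0>0$ such that, for $|s|\le s_0$ and all smooth $A\in\cM_\Lambda$,
\[
\tilde I^A_f(\bar f+s)\ge\frac{s^2}{2\sigma^2_f(A)}-c|s|^3 .
\]
If $A=\Id+J$ for a skew field $J$, then also $\tilde I^A_f(\bar f+s)\le s^2/(2\sigma^2_f(A))+c|s|^3$.
\end{lemma}

\begin{proof}
Assume $\bar f=0$ and write $\sigma^2=\sigma_f^2(A)$. By \eqref{varT}, $\sigma^2$ is bounded above and below. Let $g_1,g_2$ be the mean-zero solutions of $-\cL_Ag_1=f$ and $-\cL_Ag_2=fg_1-\sigma^2/2$. They are $\mathcal C^2$, and they are uniformly bounded by \eqref{DG}. For $u=1+\beta g_1+\beta^2g_2$ we have
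\[
(\cL_A+\beta f)u=\beta^2\sigma^2/2+\beta^3fg_2 .
\]
If $\int f\,d\mu=s$, it follows that $I^A(\mu)\ge\beta s-\beta^2\sigma^2/2-O(|\beta|^3)$. Take $\beta=s/\sigma^2$.

For the upper bound, let $g=(g_++g_-)/2$ be as in \eqref{opt}, with $g_\pm$ of mean zero. It is uniformly bounded by \eqref{DG}. For small $s$, the function $\rho=1+2sg/\sigma^2$ is a probability density with $\int f\rho\,d\bar\pi=s$. By \eqref{up} and \eqref{opt}, $I_J(\rho\bar\pi)\le s^2/(2\sigma^2\min\rho)$.
\end{proof}

\subsection{Constraints on the limit of a sequence of drifts}

We use the compactness theorem of Murat and Tartar \cite{MT}, in the following form. Every sequence $A_n$ in $\cM_\Lambda$ has a subsequence, and a bounded uniformly elliptic field $A$, with this property. If $O\subset E$ is open, $u_n\wto u$ and $v_n\wto v$ in $H^1(O)$, and $\dvp(A_n\nabla u_n)$ does not depend on $n$ in $O$, then
\begin{equation}\label{H}
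A_n\nabla u_n\wto A\nabla u,\qquad\nabla v_n\cdot A_n\nabla u_n\to\nabla v\cdot A\nabla u\quad\text{as distributions on }O.
\end{equation}
The statement is local, so the Euclidean theorem applies chart by chart. It implies that $T_{A_n}V\wto T_AV$ for all $V$. The second limit in \eqref{H} is an instance of the div--curl lemma: the product of a curl-free and a divergence-free sequence, both weakly convergent in $L^2$, converges as a distribution to the product of the limits.

\begin{proposition}\label{Plim}
Let $A_n=\Id+J_n$ with $\|J_n\|_\infty\le\delta$, let $\Lambda=1+\delta^2$, and let $A$ be a limit as above. Then $A\in\cM_\Lambda$, and $\tr(A-\Id)\le k\delta^2$ almost everywhere. If $d=2$, then every nonempty open set has a subset of positive measure on which $\det A\le1+\delta^2$.
\end{proposition}

\begin{proof}
Work in a patch $O$ whose coordinates $x_1,\dots,x_d$ extend smoothly to $E$. Let $\nabla u_n^i=T_{A_n}(A\nabla x_i)$, normalized so that $u_n^i\wto x_i$ in $H^1$. Define a matrix field $Q_n$ on $O$ by $Q_n\nabla x_i=\nabla u_n^i$. By \eqref{H},
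\[
Q_n\wto\Id,\qquad A_nQ_n\wto A,\qquad Q_n^TA_nQ_n\to A .
\]
The products that occur below are bounded in $L^1$, so their distributional limits also hold against continuous test functions with compact support.

For a smooth field $\xi$ we get $|Q_n\xi|^2\to\xi\cdot A\xi$. Moreover $|A_nQ_n\xi|^2\le\Lambda|Q_n\xi|^2$. Weak lower semicontinuity now gives $A\in\cM_\Lambda$.

Put $Y_n=Q_n-\Id$ and $\tau=\tr(A-\Id)$. Taking traces in the three limits gives
\[
|Y_n|_F^2\to\tau,\qquad\tr(J_nY_n)\to\tau .
\]
Let $N(Y)=(\tr Y)^2-\tr(Y^2)$. This quantity is invariant under conjugation. So, with $v_n^i=u_n^i-x_i$,
\[
N(Y_n)=\sum_{i,j}\big(\partial_iv_n^i\,\partial_jv_n^j-\partial_iv_n^j\,\partial_jv_n^i\big)
=\sum_{i,j}\big[\partial_i(v_n^i\,\partial_jv_n^j)-\partial_j(v_n^i\,\partial_iv_n^j)\big].
\]
This tends to zero as a distribution, because $v_n^i\to0$ in $L^2$.

The skew part $Y^a$ of any matrix $Y$ satisfies $2|Y^a|_F^2=|Y|_F^2-\tr(Y^2)$. Also $|J_n|_F^2\le2k\delta^2$, because $J_n$ has rank at most $2k$. Therefore
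\[
2\tr(J_nY_n)\le\tfrac12|J_n|_F^2+2|Y_n^a|_F^2\le k\delta^2+|Y_n|_F^2+N(Y_n).
\]
In the limit, $2\tau\le k\delta^2+\tau$. This is the trace bound.

Now let $d=2$. Let $D$ be a small disc in isothermal coordinates, and put $a_n=e^{-2U}A_n$ and $a=e^{-2U}A$. From here on derivatives are Euclidean. Let $z_n=(z_n^1,z_n^2)$ solve $\dv(a_n\nabla z_n^i)=0$ in $D$, with $z_n^i=x_i$ on $\partial D$. Let $Z_n$ be the matrix with columns $\nabla z_n^1,\nabla z_n^2$.

We recall the Rad\'o--Kneser argument, which shows that $\det Z_n>0$ (see \cite{AN}). Otherwise, since $\int_D\det Z_n=|D|$, the determinant vanishes at some $x_0\in D$. Then $v=\xi\cdot z_n$ has a critical point at $x_0$ for some $\xi\ne0$. The function $v$ is nonconstant and solves $\Delta v+\beta\cdot\nabla v=0$ with $\beta$ bounded. By the Hartman--Wintner theorem \cite{HW}, $v-v(x_0)$ is asymptotic at $x_0$ to a nonzero homogeneous harmonic polynomial of degree at least $2$. So it has alternating signs along four short segments issuing from $x_0$. On the other hand, each of the sets $\{v>v(x_0)\}$ and $\{v<v(x_0)\}$ meets $\partial D$ in one arc. By the maximum principle, each is connected in $\bar D$. This contradicts the Jordan curve theorem.

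It follows that
\[
\det(a_nZ_n)=e^{-4U}(1+|J_n|^2)\det Z_n\le e^{-4U}(1+\delta^2)\det Z_n .
\]
Along a subsequence, $Z_n\wto Z$ and, by \eqref{H}, $a_nZ_n\wto aZ$. The columns of $Z_n$ are curl-free and those of $a_nZ_n$ are divergence-free. A rotation by a right angle exchanges these two properties, so the div--curl lemma applies to both determinants. We obtain $\det A\det Z\le(1+\delta^2)\det Z$ almost everywhere in $D$. The boundary values give $\int_D\det Z=|D|$, so $\det Z>0$ on a set of positive measure.
\end{proof}

\subsection{Completion of the proofs of Theorems \ref{T2} and \ref{T3}}

\begin{proof}[Proof of Theorem \ref{T3}]
(a)$\Rightarrow$(b). Proposition \ref{Patt}(2) gives $\Id+J_n\Gto B$, so the variances converge. Let $r<I^B(F)$. The open sets $\{\mu:-\int\cL_Bu/u\,d\mu>r\}$, with $u>0$ smooth, cover the compact set $F$. Choose a finite subcover and apply Lemma \ref{Ltr} to each of its functions. This gives $\liminf_nI_{J_n}(F)\ge r$.

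(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(d). By Lemma \ref{Lmean}, $\liminf_n\sigma^{-2}_{f,J_n}\ge\sigma_f^2(B)^{-1}-O(|s|)$ for all small $s\ne0$. Let $s\to0$.

(d)$\Rightarrow$(a). Let $A$ be a limit as in Proposition \ref{Plim}, and let $S$ be its symmetric part. By (d) and \eqref{varT}, $\langle V,T_AV\rangle\le\langle V,T_BV\rangle$ for all smooth $V$, hence for all $V\in\mathbf L$.

Let $\nu$ be a measurable unit field and $\chi$ a bounded measurable function. With $s_n$ from Lemma \ref{Lsign}, put $V_n=s_n\chi\nu$ and $W_n=V_n/(\nu\cdot A\nu)$. The field $AW_n-V_n$ is $s_n$ times a fixed field orthogonal to $\nu$. So Lemma \ref{Lsign} and \eqref{stab} give $T_AV_n-W_n\to0$, and
\[
\langle V_n,T_AV_n\rangle\to\int\frac{\chi^2}{\nu\cdot S\nu}\,d\bar\pi .
\]
The same holds for $B$. As $\chi$ and $\nu$ are arbitrary, $B\le S$ almost everywhere.

Consequently $B\le(1+\delta^2)\Id$ and $\tr(B-\Id)\le k\delta^2$ almost everywhere. If $d=2$, then also $\det B\le\det S\le\det A$ almost everywhere, so $\det B\le1+\delta^2$ on a dense set. Since $B$ is continuous, (a) follows.
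\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The number $\kappa$ is the largest one for which $B=\kappa\,\Id$ is $\delta$-admissible. Scaling $B$ multiplies $I^B$ and $1/\sigma_f^2(B)$ by the same factor. So Theorem \ref{T3} gives (ii) and the first sentence of (i).

We turn to the uniformity on $K$. In a neighbourhood of $\bar f$ that does not depend on $n$, it follows from Lemma \ref{Lmean} and the convergence of the variances. On the rest of $K$, the convex function $\tilde I_{f,0}$ is continuous and positive. Cover that part by finitely many short closed intervals $K_j$, and use the bound for $F=\{\mu:\int f\,d\mu\in K_j\}$.

For the positive statements in (iii), repeat the proof in Section \ref{SS1} with $\theta\equiv\delta^2$. It produces one function $u_i$, or $g_i$, for each $i\le k$. Let $Q(x)$ be the projection onto the span of all their gradients. Its rank is at most $k$, so Proposition \ref{Patt}(1) still applies. For the sets $F_i$, let $r_i\uparrow(1+\delta^2)I_0(F_i)$ and take a diagonal sequence.

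For the negative statement, choose Morse functions $g_1,\dots,g_{k+1}$ whose gradients are linearly independent on some open set. This is possible because $k+1\le d$. Put $f_i=-\cL_{\Id}g_i$ and $\Lambda=1+\delta^2$. Suppose that $\sigma^2_{f_i,J_n}\to\sigma^2_{f_i,0}/\Lambda=\|\nabla g_i\|^2/\Lambda$ for all $i$, and let $A$ be a limit as in Proposition \ref{Plim}. For $g=g_i$ and $\nabla v=T_A\nabla g$,
\[
\|\nabla g\|^2=\|PA\nabla v\|^2\le\|A\nabla v\|^2\le\Lambda\langle A\nabla v,\nabla v\rangle=\|\nabla g\|^2 .
\]
Equality holds throughout. Hence $A\nabla v=\nabla g$ and $|\nabla g|^2=\Lambda\nabla v\cdot\nabla g$ almost everywhere.

Since $|\nabla v|\le|A\nabla v|$, the function $\Lambda v-g$ is Lipschitz. Its derivative along $\nabla g$ vanishes almost everywhere, so it is invariant under the gradient flow of $g$. Every trajectory converges to one of finitely many critical points. Thus $\Lambda v-g$ has finite range and is constant. This shows that $A\nabla g_i=\Lambda\nabla g_i$ for all $i$. As $\xi\cdot A\xi\ge|\xi|^2$, we get $\tr(A-\Id)\ge(k+1)\delta^2$ almost everywhere on an open set. This contradicts Proposition \ref{Plim}.
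\end{proof}

\subsection{Proof of Theorem \ref{T4}}

We use two facts from differential topology, both on a connected manifold of dimension at least two.
\begin{itemize}
\item The disc theorem \cite[Chapter 8]{Hi}: finitely many disjoint embedded closed balls can be carried onto any other such family by a compactly supported diffeomorphism. It can be chosen to respect given parametrizations, up to a reflection in a chosen coordinate.
\item Moser's theorem \cite{Mo}: two positive smooth densities that agree outside a compact set and have the same integral are related by a compactly supported diffeomorphism.
\end{itemize}

Let $\omega=(f-\bar f)\bar\pi$. For a smooth function $h$, let $\cR(h)$ be the vector space of the densities $(C_J\cdot\nabla h)\bar\pi$. In coordinates these are the densities $\sum_{i,j}\partial_i(M^{ij}\partial_jh)\,dx$, where $M$ is any smooth skew bivector density. This description involves neither the metric nor $\bar\pi$. Hence $\Phi^*\cR(h)=\cR(h\circ\Phi)$ for every diffeomorphism $\Phi$. All members of $\cR(h)$ have integral zero. We must find $h$ with $\omega\in\cR(h)$.

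\emph{Step 1: moving mass along level sets.} A \emph{box} is a product chart $(y_1,\dots,y_d)$ with $y_1=h$. In a box, $M^{21}=-M^{12}=\psi$ gives the density $\partial_2\psi\,dy$. So a compactly supported density in a box is congruent modulo $\cR(h)$ to each of its $y_2$-translates in that box.

A \emph{leaf} is a connected component of a level set of $h$ from which the critical points have been removed. Every embedded arc in a leaf is a segment of a $y_2$-line in some box. A partition of unity now gives the following.

\smallskip
($*$) Suppose that every leaf meets the open set $O$. Then every smooth density $\beta\ge0$ that vanishes near the critical points is congruent modulo $\cR(h)$ to a smooth density $\beta'\ge0$ of the same mass, compactly supported in $O$.
\smallskip

\emph{Step 2: choice of constants.} Near the point given in the hypothesis, take $x_1=f-\bar f$ as first coordinate. Reparametrize $x_2$ so that $\omega=x_1\,dx$. Let $O_1$ and $O_2$ be the components of $\{f\ne\bar f\}$ that contain the halves $x_1>0$ and $x_1<0$ of this chart. Put $\varepsilon=\frac14\min_{i=1,2}|\omega(O_i)|$.

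Choose further components $O_3,\dots,O_m$ so that $|\omega|$ has mass less than $\varepsilon$ outside $O_1\cup\dots\cup O_m$. Then choose a smooth $\chi:E\to(0,1]$ such that
\begin{itemize}
\item $1-\chi$ has compact support in $O_1\cup\dots\cup O_m$, and is not identically zero on any $O_i$;
\item $\int\chi|\omega|<\varepsilon$.
\end{itemize}

\emph{Step 3: choice of $h$.} We claim that there is a Morse function $h$ with these properties.
\begin{enumerate}
\item Each critical point $a$ lies in the chart and has $a_1=0$. Near it, $h=h(a)+\sum_jc_j(x_j-a_j)^2$.
\item Every leaf meets both $O_1$ and $O_2$.
\item There are smooth probability densities $\gamma_i$, compactly supported in $O_i$, with $\gamma_i-\gamma_1\in\cR(h)$ for all $i\le m$.
\end{enumerate}

Start from any Morse function. By the disc theorem, we can move disjoint Morse balls around its critical points to round balls in the chart, centred on $\{x_1=0\}$, so that (1) holds. Let $\Gamma$ be the union of their diameters in the $x_1$-direction. The set $E\setminus\Gamma$ is connected.

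A leaf that meets the open ball around a local extremum is a sphere. It meets $\Gamma$ in $O_1$ and in $O_2$. Every other leaf meets the compact complement $K$ of the open balls, because the leaves of an indefinite quadratic form are unbounded.

Use a metric that is Euclidean in the balls, so that $\Gamma$ consists of critical points and pieces of finitely many gradient trajectories of $h$. Cover $K$ by finitely many relatively compact boxes with connected horizontal slices, whose $y_1$-lines are gradient trajectories. In each box choose two closed $y_1$-segments that cross all its slices. Take them on distinct trajectories, different from those in $\Gamma$. We obtain two finite families of arcs, disjoint from one another and from $\Gamma$. Each family meets every leaf that meets $K$.

In one box choose also $m$ disjoint small balls that avoid the arcs and $\Gamma$ and are $y_2$-translates of one another. Let $\gamma_i$ be the corresponding translates of one smooth probability density supported in the first ball.

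Each arc lies in a thin ball. By the disc theorem, a diffeomorphism with compact support in $E\setminus\Gamma$ carries the first family of arcs into $O_1$, the second into $O_2$, and the $i$th small ball into $O_i$. Transporting $h$ and the $\gamma_i$ by it preserves (1) and gives (2) and (3).

\emph{Step 4: solving the equation.} Near a critical point $a$, the choice $M^{21}=-M^{12}=(x_2-a_2)/(2c_1)$ gives the density $x_1\,dx=\omega$. Cutting $M$ off at a small radius $r$ gives a member of $\cR(h)$ that equals $\omega$ near $a$ and has total variation $O(r^{d+1})$. So there is $\omega_1\in\cR(h)$ that equals $\omega$ near all critical points and has $\int|\omega_1|<\varepsilon$.

The density $\chi\omega-\omega_1$ vanishes near the critical points and has total variation less than $2\varepsilon$. Write it as $\beta_+-\beta_-$, where $\beta_\pm\ge0$ are smooth, vanish near the critical points, and have mass less than $3\varepsilon$. By ($*$), move $\beta_-$ to a density $\beta'_-$ in $O_1$, and $\beta_+$ to a density $\beta'_+$ in $O_2$. Then
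\[
\omega_2=\chi\omega+\beta'_--\beta'_+\in\cR(h).
\]
On each $O_i$, the density $\omega_2$ has the same strict sign as $\omega$. By the choice of $\varepsilon$ and $\chi$, so does the number $t_i=(\omega-\omega_2)(O_i)$. Moreover $\sum t_i=0$, since $\omega$ and $\omega_2$ both have integral zero and agree outside $\bigcup_{i\le m}O_i$. By (3),
\[
\omega_3=\omega_2+\sum_{i\le m}t_i\gamma_i\in\cR(h).
\]
On each $O_i$, the densities $\omega_3$ and $\omega$ have the same strict sign and the same mass. Their difference has compact support in $\bigcup_{i\le m}O_i$. Moser's theorem, applied in each $O_i$, gives a diffeomorphism $\Phi$ of $E$ with $\Phi^*\omega_3=\omega$. Thus $\omega\in\cR(h\circ\Phi)$. After renaming $h\circ\Phi$ as $h$, we have $C_J\cdot\nabla h=f-\bar f$ for some skew field $J$.

\emph{Step 5: the estimates.} By \cite[Proposition 4.1]{RS1}, $\tilde I_{f,\delta J}(\ell)=I_{\delta J}(\mu)$ for some $\mu$ with $\int f\,d\mu=\ell$ and with a positive $\mathcal C^{2+\alpha}$ density $\varrho$ with respect to volume. By \cite[Theorem 2.3]{RS1},
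\[
I_{\delta J}(\mu)=I_0(\mu)+\frac{\delta^2}{2}\int|\nabla\zeta|^2d\mu,\qquad\text{where }\dv[\varrho(C_J+\nabla\zeta)]=0 .
\]
Testing the last equation with $h$ gives $\ell-\bar f=-\int\nabla\zeta\cdot\nabla h\,d\mu$. The Cauchy--Schwarz inequality and $I_0(\mu)\ge\tilde I_{f,0}(\ell)$ yield the first bound in \eqref{T4e}.

For the second bound, write $\sigma^2=\sigma^2_{f,\delta J}$ and let $g$ be as in \eqref{opt} for the field $\delta J$. Then $\sigma^2=2\langle f-\bar f,g\rangle\le\sigma_{f,0}\|\nabla g\|$. Also
\[
\sigma^2=2\langle C_J\cdot\nabla h,g\rangle=\langle\nabla h,J\nabla g\rangle\le\|\nabla h\|\,\|PJ\nabla g\| .
\]
Inserting these two bounds in $\sigma^2=\|\nabla g\|^2+\delta^2\|PJ\nabla g\|^2$ completes the proof. \qed

\section{Conclusions}

We have computed the largest improvement that an irreversible drift with a skew matrix of given size can bring to a Langevin sampler, for one observable and for all observables at once. The rate function and the asymptotic variance have the same optimal constants, and under a pointwise bound on the matrix these constants do not depend on the target. For a generic smooth observable, the optimal order is already reached along the multiples of one smooth drift.

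The results concern the continuous-time dynamics, and the drifts tailored to an observable are built from knowledge of the target. We have not addressed the cost of computing or discretizing them. The sharp constants under a bound on $C$ itself, rather than on $J$, remain open.

\end{document}
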